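# Biased but Impartial: A Logarithmic Threshold for Exactly Fair Ratings from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ratings computed from pairwise comparisons under the Bradley-Terry-Luce (BTL) model are always biased. Wang, Shah and Ravi treated this bias as a measure of unfairness, and reduced it by stretching the domain of the maximum-likelihood estimator. We ask whether the bias can be made to favor nobody. Call an estimator *impartial* if its expected ratings are ordered exactly as the true qualities, ties included, no matter who was scheduled against whom. We show that impartiality has a threshold at order $\log d$ comparisons per item, where $d$ is the number of items. If every item takes part in at most $c\log d$ comparisons, then the worst-case error of an impartial estimator is asymptotically no better than that of ignoring the data. If the spectral gap of the schedule is at least $C\log d$, then there is an exactly impartial estimator that stays in the stretched domain and attains the minimax rate of the mean squared error. On expander schedules the two conditions match up to constants.

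## 1 Introduction

Sports leagues, peer grading systems and leaderboards of AI models rate their participants from pairwise comparisons. Few of them can afford to compare every pair. Each participant then faces its own set of opponents, and may ask whether an equally good participant with other opponents would have been rated higher.

Wang, Shah and Ravi [1] studied the fairness of ratings through their statistical bias. In a round robin with $d$ items and $k$ comparisons per pair, they showed that the box-constrained maximum-likelihood estimator (MLE) has bias $\Omega(1/\sqrt{dk})$, and that enlarging the box reduces it to $\widetilde O(1/(dk))$. They left sparse schedules open.

In a round robin, symmetry forces equally good items to receive the same bias. A sparse schedule has no such symmetry. In this paper, we determine when an estimator can restore it.

### 1.1 BTL model and schedules

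A *schedule* is a fixed connected multigraph on $d\ge2$ items, with one edge per comparison. Let $\Delta$ be its maximum degree and $L$ its unnormalized Laplacian. Let $\lambda$ be the second smallest eigenvalue of $L$ (the *spectral gap*), and $L^\dagger$ the pseudoinverse.

The comparisons are independent, and item $i$ beats item $j$ with probability $\sigma(\theta_i-\theta_j)$, where $\sigma(t)=1/(1+e^{-t})$. For a known constant $B>0$, the true parameter lies in
$$\Theta_B=\Big\{\theta\in\mathbb R^d:\ \|\theta\|_\infty\le B,\ \textstyle\sum_i\theta_i=0\Big\}.$$
An estimator is any $\mathbb R^d$-valued function of the outcomes. It may depend on the schedule and on $B$, and may be randomized. The stretched-MLE of [1] maximizes the likelihood over $\Theta_A$ for a constant $A>B$.

### 1.2 Metrics

**Accuracy and bias.** As in [1], we set
$$\alpha(\hat\theta)=\sup_{\theta\in\Theta_B}\mathbb E_\theta\|\hat\theta-\theta\|_2^2,\qquad \beta(\hat\theta)=\sup_{\theta\in\Theta_B}\|\mathbb E_\theta\hat\theta-\theta\|_\infty .$$
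The estimator $\hat\theta=0$ has $\alpha\le B^2d$. No estimator has $\beta=0$, because every expectation is a rational function of $e^{\theta_1},\dots,e^{\theta_d}$.

**Impartiality.** The *disparity* of an estimator is
$$\delta(\hat\theta)=\sup\big\{|\mathbb E_\theta\hat\theta_i-\mathbb E_\theta\hat\theta_j|:\ \theta\in\Theta_B,\ i,j\in[d],\ \theta_i=\theta_j\big\}.$$
The estimator is *impartial* if
$$\operatorname{sign}(\mathbb E_\theta\hat\theta_i-\mathbb E_\theta\hat\theta_j)=\operatorname{sign}(\theta_i-\theta_j)\qquad\text{for all }\theta\in\Theta_B\text{ and all }i,j,$$
where $\operatorname{sign}(0)=0$. In particular, an impartial estimator has zero disparity. The expectations are over the outcomes only, so the guarantee holds after the schedule is announced.

### 1.3 Contribution I: Impossibility below the threshold

Stretching does not give impartiality. Suppose that item 2 is compared once with item 1 and once with item 3. The MLE over $\Theta_A$ is $(A,0,-A)$ if 1 beats 2 and 2 beats 3. It is $(-A/2,A,-A/2)$ if 2 wins twice. Reversing both outcomes negates it. Hence, when $\theta_1=\theta_2$,
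$$\mathbb E\hat\theta_2-\mathbb E\hat\theta_1=\tfrac A4\big(2\sigma(\theta_2-\theta_3)-1\big).$$
Item 2 profits from a weak opponent, and the profit grows with $A$. Our first result shows that on sparse schedules every useful estimator has a defect of this kind.

**Theorem 1.1 (Impossibility; Informal).** *If $\Delta\le c\log d$, then every estimator with zero disparity has $\alpha\ge(1-o(1))B^2d$.*

### 1.4 Contribution II: An impartial estimator and its theoretical guarantees

**Theorem 1.2 (Impartiality at the minimax rate; Informal).** *If $\lambda\ge C\log d$, then there is an impartial estimator with values in $\Theta_A$ whose mean squared error is minimax-optimal for that schedule, up to a constant.*

This result needs no symmetry, no balance of degrees and no repeated comparisons. Table 1 summarizes the results for *expander schedules*, meaning those with $\lambda/\Delta$ bounded below by a positive constant.

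| Comparisons per item | Best $\alpha$, all estimators | Best $\alpha$, impartial estimators | Least disparity at the optimal rate |
|---|---|---|---|
| $C\le\Delta\le c\log d$ | $\Theta(d/\Delta)$ | at least $(1-o(1))B^2d$ | $e^{-\Theta(\Delta)}$ |
| $\Delta\ge C\log d$ | $\Theta(d/\Delta)$ | $\Theta(d/\Delta)$ | $0$ |

*Table 1: Consequences of Theorems 2.1 and 2.2 for expander schedules.*

### 1.5 Related work

Accuracy on general schedules has been studied in terms of $L$ in [2, 3, 4, 5], and recent work gives entrywise guarantees in terms of the spectral gap [6, 7]. Bias reduction for the MLE is treated in [1, 8]. For a repeatedly compared pair, Aiyer and Shao [9] obtain exponentially small bias. Since $\delta\le2\beta$, small bias gives small disparity. It cannot give zero disparity in this way, because $\beta>0$.

David [10] proposes scores that adjust for unbalanced schedules. Arlegi and Dimitrov [11] characterize league formats that give equal winning chances when all players are equal, and that do not favor weaker players. Their axioms are the closest to our definition. They concern the choice of format, whereas we fix the schedule and optimize over all estimators. Fotakis, Kalavasis and Tzamos [12] obtain exact samples with probabilities proportional to $e^{\theta_i}$, using a random number of comparisons. We know of no earlier threshold for exact impartiality.

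Our proofs adapt several known ideas:

- eliminating a common opponent by conditioning, as in pairwise Rasch estimation [13];
- estimating monomials by ratios of coefficients [14];
- second moments of random paths with few intersections [15, 16], where our paths follow a discrete version of Bell's jump process with prescribed marginals [17];
- splitting a graph by repeated use of the Marcus-Spielman-Srivastava theorem [18], as in [19].

## 2 Main results

### 2.1 Impartiality

**Theorem 2.1.**

*(a) There is a constant $C>0$, depending only on $B$, such that on every schedule every estimator satisfies*
$$\alpha(\hat\theta)\ \ge\ B^2d\,\Big[1-e^{C\Delta}\big(d^{-1/2}+\delta(\hat\theta)\big)\Big].\tag{1}$$

*(b) Let $A>B$. There is a constant $C>0$, depending only on $A$ and $B$, such that every schedule with $\lambda\ge C\log d$ admits a deterministic impartial estimator $\hat\theta$ with values in $\Theta_A$ and*
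$$\alpha(\hat\theta)\le C\operatorname{tr}L^\dagger,\qquad \beta(\hat\theta)\le e^{-\lambda/C}.\tag{2}$$

The proof is in Appendix A. For part (b), we extract exact "virtual comparisons" between any two items, whether or not they met. We use them to build an estimator with
$$\mathbb E_\theta\hat\theta_i=\psi(\theta)\cdot\frac1d\sum_{j=1}^d h(\theta_i-\theta_j).\tag{3}$$
Here $h$ is an increasing approximation of the identity, and $\psi(\theta)$ is close to one. The factor $\psi$ depends on the schedule in a complicated way, but it is the same for all items.

For part (a), we study the expected rating of each item as a rational function of its own weight $e^{\theta_i}$. Small disparity forces most of these functions to be close to each other. The positions of their poles then force them to be nearly constant.

#### 2.1.1 Intuition for Theorem 2.1

Return to the three items of Section 1.3, and write $w_i=e^{\theta_i}$. Award a point to an item if it beats both others, directly or through a chain of wins. The expected score of item $i$ is
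$$w_i\cdot\frac{w_2}{(w_1+w_2)(w_2+w_3)}.$$
The rule is impartial because the schedule enters only through a common factor. In (3), the common factor is roughly the probability that the data are typical for all pairs at once. This probability is close to one when $\lambda\ge C\log d$.

Now suppose that there are many items, each with few comparisons. A rating with bounded variance can depend appreciably on only a few of the parameters. Take two items that barely influence each other, one with only strong opponents and one with only weak opponents. As functions of the item's own weight, their expected ratings have poles at different places. Impartiality asks these two functions to agree. A rational function with no poles, including at infinity, is constant.

### 2.2 Accuracy

Part (a) of the next theorem shows that the rate in (2) is optimal. It is a standard van Trees bound (cf. [5]). Part (b) shows that the exponential dependence on $\Delta$ in (1) is necessary.

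**Theorem 2.2.** *There are constants $c,C>0$, depending only on $B$, such that the following hold.*

*(a) If $\lambda\ge1$, then every estimator has $\alpha(\hat\theta)\ge c\operatorname{tr}L^\dagger$.*

*(b) If $\lambda\ge C$, then some estimator has $\alpha(\hat\theta)\le Cd/\lambda$ and $\delta(\hat\theta)\le e^{-\lambda/C}$.*

The proof is in Appendix B. To obtain Table 1, note that $(d-1)/(2\Delta)\le\operatorname{tr}L^\dagger\le d/\lambda$. Moreover, by (1), the conditions $\alpha\le B^2d/2$ and $e^{C\Delta}\le\sqrt d/4$ imply $\delta\ge e^{-C\Delta}/4$.

### 2.3 Impartiality in distribution

At a logarithmic cost in accuracy, the guarantee extends from the mean of each rating to its distribution.

**Corollary 2.3.** *There is a constant $C>0$, depending only on $B$, such that every schedule with $\lambda\ge C\log d$ admits a randomized estimator $\tilde\theta$ with $\alpha(\tilde\theta)\le Cd\log(d\lambda)/\lambda$ and the following property. For all $\theta\in\Theta_B$, if $\theta_i\ge\theta_j$, then $\tilde\theta_i$ stochastically dominates $\tilde\theta_j$. In particular, equally good items have identically distributed ratings.*

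The proof is in Appendix C. This property implies zero disparity, so Theorem 2.1(a) applies to it as well.

## 3 Examples

**(i) Random designs.** Suppose that each pair is selected independently with probability $p$ and then compared $k$ times. This is the sparse design proposed for study in [1]. If $dp\ge C\log d$, then the matrix Chernoff bound gives $\lambda\ge kdp/2$ with high probability. Theorem 2.1(b) then gives impartiality on the realized schedule, with $\alpha=O(1/(kp))$.

**(ii) Few opponents.** Take a bounded-degree expander with $k$ comparisons on each edge. The minimax error per item vanishes whenever $k\to\infty$. For impartial estimators, it is at least $B^2-o(1)$ when $k\le c\log d$, and it is $O(1/k)$ when $k\ge C\log d$.

**(iii) A common opponent.** The maximum degree in (1) cannot be replaced by the average degree. On a star with $k$ comparisons per leaf, rate the center $0$ and rate a leaf with $W$ wins $H_W-H_{k-W}$, where $H_n$ is the $n$th harmonic number. Then subtract the mean rating. By the calculation in Appendix B, this rule is impartial with $\alpha=O(d/k)$ for every $k$.

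## 4 Conclusions and discussions

Bias cannot be removed in the BTL model, but its dependence on an item's place in the schedule can be. On expander schedules, doing so rules out useful estimation below order $\log d$ comparisons per item, and costs only a constant factor above it.

Three questions remain open. First, we do not determine the constant in the threshold. Second, our estimator involves counting outcomes with a given score vector, and we do not give a polynomial-time implementation. Third, Corollary 2.3 concerns the marginal law of each rating. We do not know whether the same threshold governs accurate rankings in which equally good items have exchangeable ranks.

## A Proof of Theorem 2.1

We state three lemmas in Appendix A.1, and prove parts (b) and (a) in Appendices A.2 and A.3. The lemmas are proved in Appendix A.4.

Positive constants $c,C$ may change from line to line. They depend only on $B$, except in Appendix A.2, where they may also depend on $A$.

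### A.1 Notation and preliminaries

**(i) Scores.** An outcome $\omega$ lists the winner of every comparison. Its score vector $S(\omega)\in\mathbb Z^d$ counts the wins of each item. Let $N(s)$ be the number of outcomes with score vector $s$. With $w_i=e^{\theta_i}$ and $w^s=\prod_iw_i^{s_i}$, we have for every $\theta\in\mathbb R^d$
$$\mathbb P_\theta(\omega)=\frac{w^{S(\omega)}}{Z(w)},\qquad Z(w)=\prod_{\text{edges }uv}(w_u+w_v).\tag{4}$$
Thus conditional expectation given $S$ does not depend on $\theta$.

Put $K=1+e^{2B}$. For $\theta\in\Theta_B$, each result of each comparison has probability at least $1/K$. For a fixed pair $i\ne j$, we write
$$a=\mathbf e_i-\mathbf e_j,\qquad t=\theta_i-\theta_j,\qquad \rho=L^\dagger_{ii}+L^\dagger_{jj}\le2/\lambda .$$

**(ii) Transferring a win.** Moving one win from $j$ to $i$ barely changes the law of the score vector.

**Lemma A.1.** *Let $\lambda\ge6K^4$ and $\theta\in\Theta_B$. Let $p$ be the mass function of $S$, and put $\mathcal H^2=\sum_s\big(\sqrt{p(s)}-\sqrt{p(s-a)}\big)^2$. Then $\mathcal H^2\le C\sqrt\rho$. If also $\lambda\ge\log d$, then $\mathcal H^2\le C\rho$.*

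**(iii) Splitting a schedule.**

**Lemma A.2.** *If $\lambda\ge\lambda_*\ge64$, then the edges can be partitioned into $m$ blocks, with $\lambda/(8\lambda_*)\le m\le\lambda/\lambda_*$, such that each block is a schedule on all $d$ items with spectral gap at least $\lambda_*$.*

**(iv) Approximating the identity.** For an integer $r\ge1$, put $D=2B+2$ and
$$h(z)=\frac12\sum_{n=1}^r\frac{(1-e^{-z-D})^n-(1-e^{z-D})^n}{n}=\sum_{|l|\le r}h_le^{lz}.$$
The function $h$ is odd, and $\sum_l|h_l|\le2^{r+1}$.

**Lemma A.3.** *(a) We have $|h(z)-z|\le Ce^{-cr}$ for $|\operatorname{Re}z|\le D$ and $|\operatorname{Im}z|\le1$. If $r\ge C$, then $h$ is strictly increasing on $[-2B,2B]$.*

*(b) Let $p$ be the mass function of a sum of independent Bernoulli variables, with mean $\mu$ and variance $v\ge Cr$. Let $|t|\le2B$, and let $y$ be an integer with $|y-\mu|\le v/2$. Then $p(y)>0$ and*
$$\Big|\sum_lh_le^{lt}\frac{p(y-l)}{p(y)}-t\Big|\le C\Big(\frac{|y-\mu|}v+\frac1{\sqrt v}+e^{-cr}\Big).$$

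### A.2 Proof of Theorem 2.1(b)

**Step 1: Construct virtual comparisons.**

The total variation distance between $S$ and $S+a$ is at most $\mathcal H$. By Lemma A.1, there is a constant $\lambda_*\ge64$, depending only on $B$, such that this distance is at most $1/6$ on every schedule with gap at least $\lambda_*$. Use Lemma A.2 to split our schedule into $m\asymp\lambda$ such blocks.

Fix a block and a pair $i<j$. In this paragraph, $S$, $N$ and $p$ refer to that block. Label its outcomes with score vector $s$ as $(s,1),\dots,(s,N(s))$. Whenever $s_i$ is odd and $k\le\min\{N(s),N(s-a)\}$, declare $(s,k)$ and $(s-a,k)$ to be *partners*. Call the first a *virtual win* of $i$ over $j$, and the second a virtual win of $j$ over $i$. The parity rule ensures that each outcome has at most one partner. By (4), the probabilities of two partners have ratio $e^t$ for every $\theta\in\mathbb R^d$.

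For $\theta\in\Theta_B$, the total variation bound gives $\mathbb P(S_i\text{ odd})\ge5/12$ in each block. Hence each of the two kinds of virtual win has probability at least
$$e^{-2B}\sum_{s:\,s_i\text{ odd}}\min\{p(s),p(s-a)\}\ \ge\ e^{-2B}\Big(\frac5{12}-\frac16\Big)=:q .$$

For $R\subseteq[m]$ and any ordered pair $i\ne j$, let $U^R_{ij}$ count the blocks in $R$ whose outcome is a virtual win of $i$ over $j$. Write $U_{ij}=U_{ij}^{[m]}$ and $Q_{ij}(\theta)=\mathbb E_\theta U_{ij}/m$. On $\Theta_B$,
$$Q_{ij}(\theta)\ge q,\qquad Q_{ij}(\theta)/Q_{ji}(\theta)=e^{\theta_i-\theta_j}.\tag{5}$$

**Step 2: Define a cutoff shared by all pairs.**

Choose $\varepsilon\in(0,q/4]$ sufficiently small in terms of $A$ and $B$. Next choose $\eta\in(0,q/8]$ sufficiently small in terms of $\varepsilon$ and $B$, and put $r=\lfloor\eta m\rfloor$. The constant in the hypothesis $\lambda\ge C\log d$ is chosen last, so that $m/\log d$ is as large as we need.

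Let $\chi_R$ be the indicator that some $\theta'\in\Theta_B$ satisfies
$$\big|\tfrac2mU^R_{ij}-Q_{ij}(\theta')\big|\le\varepsilon\qquad\text{for all }i\ne j.\tag{6}$$
It depends only on the blocks in $R$. Define $\chi=2^{-m}\sum_R\chi_R$ and $\psi(\theta)=\mathbb E_\theta\chi$.

If $R$ is a uniformly random subset of $[m]$, then $U_{ij}^R$ is a sum of $m$ independent indicators with total mean $mQ_{ij}(\theta)/2$. Hoeffding's inequality gives
$$1-\psi(\theta)\le2d^2e^{-\varepsilon^2m/2}\qquad\text{for }\theta\in\Theta_B.\tag{7}$$

**Step 3: Estimate $\psi(\theta)h(t)$ with no bias.**

Fix $i<j$ and $R$. Two outcomes of the blocks in $R$ belong to the same *class* if one is obtained from the other by replacing some block outcomes with their partners for this pair. The number $n=U^R_{ij}+U^R_{ji}$ is constant on a class. The class has $\binom nu$ members with $U^R_{ij}=u$, each with probability proportional to $e^{ut}$.

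Let $g$ be a function of the blocks in $R$. At an outcome with $U^R_{ij}=u$, define
$$\mathsf S^R_lg=\binom nu^{-1}\sum_{\omega'}g(\omega'),$$
where the sum runs over the members $\omega'$ of its class with $U^R_{ij}(\omega')=u-l$. Let $Y^R_l$ be the indicator that $U^R_{ij}+l\notin[0,n]$. Summing over each class gives
$$\mathbb E_\theta[\mathsf S^R_lg]=e^{lt}\,\mathbb E_\theta[g\,(1-Y_l^R)].\tag{8}$$
For $|l|\le r$, we have $Y^R_l=0$ whenever $U^R_{ij},U^R_{ji}\ge r$. By (5) and (6), this is the case when $\chi_R=1$.

Writing $R^c=[m]\setminus R$, define
$$T^R_{ij}=\sum_{|l|\le r}h_l\Big[\chi_R\cdot\mathsf S^{R^c}_l1+(\mathsf S^R_l\chi_R)\cdot Y_l^{R^c}\Big].\tag{9}$$
The blocks in $R$ are independent of those in $R^c$. By (8), the bracket has expectation
$$e^{lt}\,\mathbb E\chi_R\,(1-\mathbb EY_l^{R^c})+e^{lt}\,\mathbb E\chi_R\;\mathbb EY_l^{R^c}=e^{lt}\,\mathbb E\chi_R .$$

Set $T^R_{ji}=-T^R_{ij}$ and $T^R_{ii}=0$. Our estimator is
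$$T_{ij}=2^{-m}\sum_RT^R_{ij},\qquad \hat T_{ij}=\mathbb E[T_{ij}\mid S],\qquad \hat\theta_i=\frac1d\sum_j\hat T_{ij}.$$
We have shown that
$$\mathbb E_\theta\hat T_{ij}=\psi(\theta)\,h(\theta_i-\theta_j)\qquad\text{for all }\theta\in\mathbb R^d,\tag{10}$$
which gives (3). On $\Theta_B$ we have $\psi>0$ by (7), and $h$ is strictly increasing on $[-2B,2B]$ by Lemma A.3(a). Hence $\hat\theta$ is impartial. The same two results give $\beta(\hat\theta)\le Ce^{-cm}$, and therefore the bias bound in (2).

**Step 4: Show that the estimator always lies in $\Theta_A$.**

Fix any outcome. Call $R$ *balanced* if $|U^R_{ij}-U^{R^c}_{ij}|\le\varepsilon m/2$ for all $i\ne j$. By Hoeffding's inequality for random signs, the fraction of unbalanced sets is at most $2d^2e^{-\varepsilon^2m/8}$.

For $0\le g\le1$ and $|l|\le r$, we have $0\le\mathsf S^R_lg\le\binom n{u-l}/\binom nu\le\binom mr$. Since $\eta$ is small,
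$$|T^R_{ij}|\le2^{r+2}\binom mr\le e^{\varepsilon^2m/16}.$$
The unbalanced sets therefore contribute at most $(A-B)/2$ in absolute value to $T_{ij}$.

Now let $R$ be balanced. If $\mathsf S^R_l\chi_R\ne0$, then $U^R_{ij},U^R_{ji}\ge(q-\varepsilon)m/2-r$. Balance gives $U^{R^c}_{ij},U^{R^c}_{ji}\ge qm/4-r\ge r$, so $Y_l^{R^c}=0$. Thus the second term in (9) vanishes. With $u=U_{ij}^{R^c}$ and $n=U_{ij}^{R^c}+U_{ji}^{R^c}$, we are left with
$$T^R_{ij}=\chi_R\sum_lh_l\binom n{u-l}\Big/\binom nu .$$

Suppose that $\chi_R=1$, and let $\theta'$ satisfy (6). Then (6) also holds for $R^c$, with $2\varepsilon$ in place of $\varepsilon$. Put $t'=\theta'_i-\theta'_j$. By (5), $n\ge qm/2$ and $|u-n\sigma(t')|\le\varepsilon m$. Apply Lemma A.3(b) to $\operatorname{Binom}(n,\sigma(t'))$, whose variance is at least $n/K^2$. With constants depending only on $B$,
$$|T^R_{ij}-(\theta_i'-\theta'_j)|\le C(\varepsilon+m^{-1/2}+e^{-cr})\le(A-B)/2 .$$
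The same $\theta'$ serves for all pairs, and $\frac1d\sum_j(\theta'_i-\theta'_j)=\theta'_i$. Hence $|\frac1d\sum_jT^R_{ij}|\le B+(A-B)/2$. This bound is trivial when $\chi_R=0$.

Averaging over $R$ and conditioning on $S$, we obtain $\|\hat\theta\|_\infty\le A$ and $|\hat T_{ij}|\le2A$. Antisymmetry gives $\sum_i\hat\theta_i=0$, so $\hat\theta\in\Theta_A$.

**Step 5: Bound the mean squared error.**

Fix $\theta\in\Theta_B$ and $i<j$. Let $N_\chi(s)$ be the sum of $\chi(\omega)$ over the outcomes with score vector $s$. Multiplying (10) by $Z(w)$ and comparing coefficients gives the closed form
$$\hat T_{ij}=\sum_lh_l\,\frac{N_\chi(S-la)}{N(S)} .$$
Let $W$ be the same expression with $N$ in place of $N_\chi$. Since $0\le N_\chi\le N$, (4) and (7) give
$$\mathbb E|W-\hat T_{ij}|\le(1-\psi(\theta))\sum_l|h_l|e^{lt}\le e^{-cm}.\tag{11}$$

Let $F=(S_u)_{u\ne i,j}$. The polynomial $Z$ is *stable*: it has no zero with all coordinates in the open upper half-plane. Differentiation and substitution of real values preserve stability, unless the result is identically zero [20, Lemma 2.4]. Extracting the coefficient of $\prod_{u\ne i,j}w_u^{S_u}$ shows that the generating polynomial of $S_i$ given $F$ has only real roots. Given $F$, the variable $S_i$ is therefore a sum of independent Bernoulli variables. Let $p_F$, $\mu$ and $v$ be its conditional mass function, mean and variance. Since $S_i$ and $F$ determine $S_j$, (4) gives
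$$W=\sum_lh_le^{lt}\,\frac{p_F(S_i-l)}{p_F(S_i)} .$$

We need two bounds on $v$. The first is a tail bound. The class of the full outcome determines $F$. Given the class, $S_i$ is a constant plus a $\operatorname{Binom}(n,\sigma(t))$ variable, where $n=U_{ij}+U_{ji}$. Hence $v\ge K^{-2}\mathbb E[n\mid F]$. Hoeffding's inequality gives $\mathbb P(n<qm)\le e^{-2q^2m}$, and Markov's inequality then gives
$$\mathbb P\big(v<qm/(2K^2)\big)\le2e^{-2q^2m}.$$
By Bernstein's inequality conditionally on $F$, the event
$$\mathcal E=\{v\ge qm/(2K^2),\ |S_i-\mu|\le v/2\}$$
has probability at least $1-Ce^{-cm}$.

For the second bound, start from the identity $\sum_y(y-\mu-\frac12)(p_F(y-1)-p_F(y))=1$. The Cauchy-Schwarz inequality gives
$$1\le(4v+1)\sum_y\big(\sqrt{p_F(y)}-\sqrt{p_F(y-1)}\big)^2 .$$
A shift by $a$ does not change $F$, so the last sum has expectation $\mathcal H^2$. By Lemma A.1 applied to the whole schedule, $\mathbb E[1/(4v+1)]\le C\rho$. Lemma A.3(b) now yields
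$$\mathbb E[(W-t)^2\mathbf 1_{\mathcal E}]\le C\,\mathbb E\frac1{4v+1}+Ce^{-cr}\le C\rho+Ce^{-cm}.\tag{12}$$

Since $|\hat T_{ij}-t|\le4A$, we have $(\hat T_{ij}-t)^2\le(W-t)^2+8A|\hat T_{ij}-W|$. Use this inequality on $\mathcal E$, and the bound $16A^2$ off $\mathcal E$. By (11) and (12), $\mathbb E(\hat T_{ij}-t)^2\le C\rho+Ce^{-cm}$. Finally, Jensen's inequality gives
$$\mathbb E\|\hat\theta-\theta\|_2^2\le\frac1d\sum_{i\ne j}\mathbb E(\hat T_{ij}-\theta_i+\theta_j)^2\le C\operatorname{tr}L^\dagger+Cde^{-cm}.$$
Since $de^{-cm}\le1/\lambda\le\operatorname{tr}L^\dagger$, the proof is complete. ∎

### A.3 Proof of Theorem 2.1(a)

Averaging over internal randomness preserves $\delta$ and does not increase $\alpha$, so let $\hat\theta$ be deterministic. We may assume that $\alpha(\hat\theta)\le B^2d$, and that $d\ge e^{C\Delta}$ for a large constant $C$, since otherwise (1) is trivial. Then $\mathbb E_\theta\|\hat\theta\|_2^2\le4B^2d$ on $\Theta_B$. Put $\zeta=d^{-1/2}+\delta(\hat\theta)$.

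**Step 1: Choose a prior.**

Let $b=B(1-4/d)$ and $b'=b\lfloor d/2\rfloor/\lceil d/2\rceil$. Give quality $b'$ to a uniformly random set of $\lceil d/2\rceil$ *strong* items, and quality $-b$ to the remaining *weak* items. Then $\theta\in\Theta_B$ and $\|\theta\|_2^2=dbb'\ge B^2(d-10)$. The two weights satisfy
$$x_-:=e^{-b}\le e^{-B/4},\qquad x_+:=e^{b'}\ge e^{B/4}.$$

Let $J_+$ be the set of items with only strong opponents, and $J_-$ the set with only weak opponents. Greedily choose $n=\lfloor d/(4(\Delta+1)^2)\rfloor$ items with disjoint sets of opponents. Reveal the types of these opponents one at a time. At most $d/4$ types are revealed, so at every step each type has conditional probability at least $1/5$. Thus each of $|J_+|$ and $|J_-|$ stochastically dominates $\operatorname{Binom}(n,5^{-\Delta})$. By Chebyshev's inequality,
$$\min\{|J_+|,|J_-|\}\ge e^{-C\Delta}d\tag{13}$$
with prior probability at least $1-e^{C\Delta}/d$.

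In Steps 2 to 4, we fix $\theta$ in the support of the prior.

**Step 2: Show that most items barely influence each other.**

Let $\mathcal K\subset\mathbb C$ be the union of the unit circle and the interval $[x_-,x_+]$. Define
$$\Lambda_i(z)=\prod_{\text{edges }iv}\Big(\frac z{w_i}\Big)^{\mathbf 1\{i\text{ wins this edge}\}}\frac{w_i+w_v}{z+w_v},\qquad g_i(z)=\mathbb E_\theta[\hat\theta_i\Lambda_i(z)].$$
For $z>0$, $\Lambda_i(z)$ is the likelihood ratio for changing $w_i$ to $z$. For all $z\in\mathcal K$, we have $\mathbb E_\theta\Lambda_i(z)=1$ and $|\Lambda_i(z)|\le e^{C\Delta}$. In particular,
$$\frac1d\sum_i|g_i(z)|\le e^{C\Delta}.\tag{14}$$

Write $i\perp j$ if $i$ and $j$ are distinct and nonadjacent. In that case $\Lambda_i(z)$ and $\Lambda_j(y)$ are independent. For $z,y>0$, their product is the likelihood ratio for changing both weights.

For $y\in\mathcal K$, the Gram matrix of the centered variables $\Lambda_j(y)-1$ has at most $\Delta+1$ nonzero entries per row, so its norm is at most $e^{C\Delta}$. Hence every random variable $X$ satisfies
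$$\sum_j|\mathbb E_\theta[X(\Lambda_j(y)-1)]|^2\le e^{C\Delta}\,\mathbb E_\theta|X|^2 .$$
Take $X=\hat\theta_i\Lambda_i(z)$, sum over $i$, and apply the Cauchy-Schwarz inequality. For all $z,y\in\mathcal K$,
$$\frac1{d^2}\sum_{i\perp j}\big|\mathbb E_\theta[\hat\theta_i\Lambda_i(z)\Lambda_j(y)]-g_i(z)\big|\le e^{C\Delta}d^{-1/2}.\tag{15}$$

**Step 3: Show that the functions $g_i$ are close to each other.**

For $i\perp j$, let $D_{ij}(z)=\mathbb E_\theta[(\hat\theta_i-\hat\theta_j)\Lambda_i(z)\Lambda_j(z)]$. Suppose that $z\in[x_-,x_+]$. Replacing both $\theta_i$ and $\theta_j$ by $\log z$ and recentering gives a vector with sup norm at most $b(1+4/d)\le B$. Hence $|D_{ij}(z)|\le\delta(\hat\theta)$ on this interval.

The function $D_{ij}$ is a polynomial of degree at most $2\Delta$ divided by at most $2\Delta$ factors $z+x_\pm$. On $\mathcal K$, the moduli of these factors are bounded above and below by positive constants. By Bernstein's growth lemma, a polynomial of degree $k$ that is bounded by one on $[e^{-B/4},e^{B/4}]$ is bounded by $C^k$ on the unit circle. It follows that $|D_{ij}|\le e^{C\Delta}\delta(\hat\theta)$ on $\mathcal K$.

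Combine this bound with (15) at $y=z$, and use (14) for the adjacent pairs. We obtain
$$\frac1{d^2}\sum_{i,j}|g_i(z)-g_j(z)|\le e^{C\Delta}\zeta\qquad\text{for all }z\in\mathcal K.\tag{16}$$

**Step 4: Separate the poles.**

Suppose that (13) holds, and let $g_\pm$ be the average of $g_j$ over $j\in J_\pm$. By (16), for $z\in\mathcal K$,
$$\frac1d\sum_i|g_i(z)-g_\pm(z)|\le e^{C\Delta}\zeta,\qquad |g_+(z)-g_-(z)|\le e^{C\Delta}\zeta.\tag{17}$$
The only possible pole of $g_+$ is $-x_+$, which lies outside the unit circle. The only possible pole of $g_-$ is $-x_-$, which lies inside it, and $g_-$ is bounded at infinity. Cauchy's formula, applied inside the circle to $g_+$ and outside it to $g_-$, gives
$$g_+(x_-)-g_-(x_+)=\frac1{2\pi\mathrm i}\oint_{|z|=1}\big(g_+(z)-g_-(z)\big)\Big(\frac1{z-x_-}-\frac1{z-x_+}\Big)\,dz .$$
The right side has modulus at most $e^{C\Delta}\zeta$. Using (17) to compare $g_i(x_-)$ with $g_+(x_-)$, and $g_i(x_+)$ with $g_-(x_+)$, we get
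$$\frac1d\sum_i|g_i(x_+)-g_i(x_-)|\le e^{C\Delta}\zeta.\tag{18}$$
When (13) fails, the left side is at most $e^{C\Delta}$ by (14). Therefore (18) holds on average over the prior, with a larger $C$.

**Step 5: Bound the correlation with the truth.**

Let $f(\theta)=\mathbb E_\theta\hat\theta$, and let $\mathbf E$ denote the average over the prior. Since $\theta$ is centered,
$$\langle\theta,f(\theta)\rangle=\frac1d\sum_{i,j}(\theta_i-\theta_j)f_i(\theta).$$
The adjacent pairs contribute at most $4B^2\Delta$. For $i\perp j$, let $\theta^{ij}$ be $\theta$ with these two entries swapped. The swap preserves the prior, so
$$\mathbf E[(\theta_i-\theta_j)f_i(\theta)]=\tfrac12\mathbf E\big[(\theta_i-\theta_j)(f_i(\theta)-f_i(\theta^{ij}))\big].$$
Here $f_i(\theta)=g_i(w_i)$ and $f_i(\theta^{ij})=\mathbb E_\theta[\hat\theta_i\Lambda_i(w_j)\Lambda_j(w_i)]$. Apply (15) with $(z,y)=(x_+,x_-)$ and $(z,y)=(x_-,x_+)$, and then apply (18). This gives $\mathbf E\langle\theta,f(\theta)\rangle\le e^{C\Delta}\zeta d$. Consequently,
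$$\alpha(\hat\theta)\ge\mathbf E\big[\|\theta\|_2^2-2\langle\theta,f(\theta)\rangle\big]\ge B^2(d-10)-2e^{C\Delta}\zeta d,$$
which implies (1). ∎

### A.4 Proofs of lemmas

#### A.4.1 Proof of Lemma A.1

*Reduction to random paths.* Let $\gamma$ be a random simple path from $i$ to $j$, independent of the data. Let $\gamma'$ be an independent copy, and let $I$ be the number of edges that they share.

Define a law $\mathbb P^+$ by overwriting the comparisons on $\gamma$ so that each is won by its earlier endpoint. Define $\mathbb P^-$ in the same way with the later endpoints. The resulting score vectors are coupled so that $S^+=S^-+a$.

For two fixed paths, the product of the two likelihood ratios with respect to $\mathbb P_\theta$ has expectation at most $K^I$. Hence $\chi^2(\mathbb P^\pm\,\|\,\mathbb P_\theta)\le\mathbb EK^I-1$. The squared Hellinger distance is at most the $\chi^2$-divergence. By data processing and the triangle inequality,
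$$\mathcal H^2\le4(\mathbb EK^I-1).\tag{19}$$

*Construction of the path.* The matrix $M=\lambda(\lambda\,\mathrm{Id}+L)^{-1}$ is symmetric and stochastic, with positive entries. Its nontrivial eigenvalues lie in $(0,1/2]$. Put $\mu_k=M^k\mathbf e_i$ and $k_*=\lceil\log_2(2d)\rceil$. Then every entry of $\mu_{k_*}$ is at least $1/(2d)$.

For $1\le k\le k_*$, send a flow $\Phi_k(e)=|\mu_k(u)-\mu_k(v)|/\lambda$ along each edge $e=uv$, toward the endpoint with the smaller value of $\mu_k$. The identity $\mu_{k-1}=\mu_k+L\mu_k/\lambda$ says that
$$\mu_{k-1}(u)+\text{inflow}(u)=\mu_k(u)+\text{outflow}(u).\tag{20}$$
Let $(\lambda_l,\phi_l)$ be the nontrivial orthonormal eigenpairs of $L$. Then
$$\|\Phi_k\|_2^2=\sum_l\frac{\lambda_l}{(\lambda+\lambda_l)^2}\Big(\frac\lambda{\lambda+\lambda_l}\Big)^{2k-2}\phi_l(i)^2\le4^{1-k}\rho.\tag{21}$$

Run a walk from $i$ in $k_*$ stages. At a vertex $u$ in stage $k$, it ends the stage with weight $\mu_k(u)$, or crosses an outgoing edge $e$ with weight $\Phi_k(e)$. Each flow is acyclic. By induction on $k$, and within a stage along decreasing values of $\mu_k$, the probability of visiting $u$ in stage $k$ equals the common value in (20). Therefore stage $k$ crosses $e$ with probability $\Phi_k(e)$, and ends with law $\mu_k$.

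Define a walk from $j$ in the same way. Choose a uniformly random vertex, and condition each walk to end there. The law of each resulting walk has density at most $2$ with respect to its unconditioned law. Let $\gamma$ be a simple path from $i$ to $j$ inside the union of the two walks. By (21), the vector $\nu(e)=\mathbb P(e\in\gamma)$ satisfies $\|\nu\|_2\le8\sqrt\rho$.

*Intersections.* Take either unconditioned walk, independent of $\gamma'$. Let $X_k$ count its crossings of edges of $\gamma'$ in stage $k$, and let $X=\sum_kX_k$. We have $K^{x+y}-1\le\frac12(K^{2x}-1)+\frac12(K^{2y}-1)$. Together with the density bound, this shows that $\mathbb EK^I-1$ is at most the sum of $\mathbb E[K^{2X}-1]$ over the two walks. Also,
$$\mathbb P(X_k\ge1)\le\langle\Phi_k,\nu\rangle\le2^{4-k}\rho.\tag{22}$$

At most two edges of $\gamma'$ meet any vertex. The weight of each is at most $1/\lambda$ times the weight of ending the stage. Thus, given $\gamma'$ and any past of the walk, another crossing of $\gamma'$ occurs in the current stage with probability at most $2/\lambda$. The number $X'$ of remaining crossings in that stage therefore satisfies
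$$\mathbb E[z^{X'}\mid\gamma',\text{past}]\le(1-2z/\lambda)^{-1}\qquad\text{for }1\le z<\lambda/2.\tag{23}$$

For $z=K^4$, the right side is at most $3/2$. Decompose according to the last stage with a crossing, and apply the Cauchy-Schwarz inequality:
$$\mathbb E[K^{2X}-1]\le\sum_k\mathbb E\big[K^{2(X_1+\dots+X_k)}\mathbf 1_{X_k\ge1}\big]\le\sum_{k\ge1}(3/2)^{k/2}(2^{4-k}\rho)^{1/2}\le C\sqrt\rho .$$
Alternatively, condition on the first crossing. By (22) and (23),
$$\mathbb E[K^{2X}-1]\le16\rho\,K^2(1-2K^2/\lambda)^{-k_*},$$
which is at most $C\rho$ when $\lambda\ge\log d$. Both claims now follow from (19). ∎

#### A.4.2 Proof of Lemma A.2

We use [18, Corollary 1.5]. It states that if $\sum_eu_eu_e^\top=\mathrm{Id}$ and $\|u_e\|_2^2\le\tau$ for all $e$, then the vectors can be split into two parts, over each of which the sum of $u_eu_e^\top$ has norm at most $(1/\sqrt2+\sqrt\tau)^2$.

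Apply it on $\mathbf 1^\perp$ to the vectors $(L^\dagger)^{1/2}(\mathbf e_u-\mathbf e_v)$, one for each edge, with $\tau=2/\lambda$. An upper bound for one part is a lower bound for the other. For $\lambda\ge64$, each part has gap
$$\lambda'\ge\lambda/2-2\sqrt\lambda-2\ge(\sqrt{\lambda/2}-2)^2 .$$
Hence $\sqrt{\lambda'}+7\ge(\sqrt\lambda+7)/\sqrt2$.

Let $m$ be the largest power of two not exceeding $(\sqrt\lambda+7)^2/(\sqrt{\lambda_*}+7)^2$. Through $\log_2m$ rounds of splitting, all gaps remain at least $\lambda_*$. The stated bounds on $m$ follow from $7\le\sqrt{\lambda_*}\le\sqrt\lambda$. ∎

#### A.4.3 Proof of Lemma A.3

(a) In the given rectangle, $e^{\pm z-D}=xe^{\mathrm i\tau}$ with $e^{-2D}\le x\le1$ and $|\tau|\le1$. Thus
$$|1-xe^{\mathrm i\tau}|^2\le1-(2\cos1-1)e^{-2D}<1 .$$
The two series in $h$ therefore converge geometrically, to $z+D$ and $-z+D$ respectively. This proves the approximation bound. Cauchy's estimate then gives $|h'-1|\le Ce^{-cr}$ on $[-2B,2B]$.

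(b) Tilt the law to $\tilde p(n)\propto e^{\kappa n}p(n)$. The tilted law is again that of a sum of independent Bernoulli variables. Its variance lies between $e^{-|\kappa|}v$ and $e^{|\kappa|}v$, and equals the derivative of its mean in $\kappa$. We can therefore choose $\kappa$ with $|\kappa|\le2|y-\mu|/v\le1$ so that the tilted mean is $y$.

If a sum of independent Bernoulli variables has an integer mean, then that integer is a mode [21]. Chebyshev's inequality then gives $\tilde p(y)\ge c/\sqrt v$.

Let $\varphi(\tau)=\sum_n\tilde p(n)e^{\mathrm i\tau(n-y)}$. Multiplying the Bernoulli factors gives $|\varphi(\tau)|\le e^{-cv\tau^2}$ on $[-\pi,\pi]$. By Fourier inversion,
$$\sum_lh_le^{lt}\frac{p(y-l)}{p(y)}-(t+\kappa)=\frac1{2\pi\tilde p(y)}\int_{-\pi}^{\pi}\varphi(\tau)\big[h(t+\kappa+\mathrm i\tau)-(t+\kappa)\big]\,d\tau .$$
For $|\tau|\le1$, the bracket has modulus at most $|\tau|+Ce^{-cr}$ by part (a). This range contributes at most $C(v^{-1/2}+e^{-cr})$. For $|\tau|>1$, the bracket has modulus at most $e^{Cr}$. This range contributes at most $C\sqrt v\,e^{Cr-cv}$, which is at most $C/\sqrt v$ when $v/r$ is large enough. Adding $|\kappa|$ completes the proof. ∎

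## B Proof of Theorem 2.2

### B.1 Proof of Theorem 2.2(a)

Draw the coordinates of $\vartheta$ independently with density $\frac2B\cos^2(\pi x/B)$ on $[-B/2,B/2]$. Let $\theta\in\Theta_B$ be the centered version of $\vartheta$. The prior has information matrix $(4\pi^2/B^2)\,\mathrm{Id}$, and the Fisher information of the data is at most $L/4$.

Let $(\lambda_l,\phi_l)$ be a nontrivial orthonormal eigenpair of $L$. Then $\langle\phi_l,\theta\rangle=\langle\phi_l,\vartheta\rangle$. The van Trees inequality [22] in the direction $\phi_l$ gives
$$\mathbb E\langle\phi_l,\hat\theta-\theta\rangle^2\ge\frac1{\lambda_l/4+4\pi^2/B^2}\ge\frac c{\lambda_l}.$$
Summing over $l$ proves the claim. ∎

### B.2 Proof of Theorem 2.2(b)

Step 1 of Appendix A.2 requires only $\lambda\ge\lambda_*$. Apply the harmonic-number estimator used in [9] to the virtual comparisons:
$$T_{ij}=H_{U_{ij}}-H_{U_{ji}},\qquad \hat\theta_i=\frac1d\sum_{j\ne i}T_{ij}.$$
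Given $n=U_{ij}+U_{ji}$, we have $U_{ij}\sim\operatorname{Binom}(n,\sigma(t))$. The formula $H_u=\int_0^1\frac{1-x^u}{1-x}\,dx$ gives
$$\mathbb E[T_{ij}\mid n]=\sum_{l=1}^n\frac{\sigma(t)^l-\sigma(-t)^l}l .$$
For $n\ge1$, this is odd and strictly increasing in $t$. The infinite series equals $t$, and its tail has magnitude at most $K(1-1/K)^n$. Since $\mathbb P(n<qm)\le e^{-2q^2m}$, we get $\delta(\hat\theta)\le2\beta(\hat\theta)\le Ce^{-cm}$.

By (5), $t=\log(\mathbb EU_{ij}/\mathbb EU_{ji})$. When both counts are at least $qm/2$, it follows that
$$|T_{ij}-t|\le\frac Cm\big(1+|U_{ij}-\mathbb EU_{ij}|+|U_{ji}-\mathbb EU_{ji}|\big).$$
The complementary event has probability at most $2e^{-q^2m/2}$, and $|T_{ij}|\le m$ always. Each count has variance at most $m$. Hence $\mathbb E(T_{ij}-t)^2\le C/m$, and Jensen's inequality gives $\alpha(\hat\theta)\le Cd/m$. Both claims follow from $m\asymp\lambda$. ∎

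## C Proof of Corollary 2.3

Take $A=2B$, and let $C_0\ge100$ be a valid constant in Theorem 2.1(b). Put $\lambda_*=C_0\log(d\lambda)$. If the constant in the hypothesis is large enough, then $\lambda\ge\lambda_*\ge64$. Split the schedule into $m\ge\lambda/(8\lambda_*)$ blocks by Lemma A.2. Block $k$ has an impartial estimator $\hat\theta^{(k)}$, with values in $\Theta_A$ and bias at most $1/(d\lambda)$.

Using independent randomness, round each $\hat\theta^{(k)}_i$ to a value $\xi_{ik}\in\{-A,A\}$ with conditional mean $\hat\theta_i^{(k)}$. Set $\tilde\theta_i=\frac1m\sum_k\xi_{ik}$. For fixed $i$, the summands are independent, and
$$\mathbb P_\theta(\xi_{ik}=A)=\frac12+\frac{\mathbb E_\theta\hat\theta^{(k)}_i}{2A}.$$
By impartiality, $\theta_i\ge\theta_j$ implies that $\xi_{ik}$ stochastically dominates $\xi_{jk}$ for every $k$. The same then holds for the averages. Finally,
$$\mathbb E_\theta(\tilde\theta_i-\theta_i)^2\le\frac{A^2}m+\frac1{(d\lambda)^2}\le\frac{C\log(d\lambda)}\lambda .$$
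Summing over $i$ completes the proof. ∎
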